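# A Wyner–Ziv Theorem for Community Detection in Sparse Stochastic Block Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how far the residual error of community detection can be lowered by $nR$ nats of side information. The side information may be any function of the $n$ node labels, but it is produced without seeing the graph. We consider stochastic block models with a fixed number of linear-size communities and expected degrees $o(\sqrt n/\log n)$, including bounded degrees. More generally, we allow any permutation-invariant model whose label frequencies and information densities concentrate. We prove that, up to arbitrarily small losses in rate and error, nothing outperforms a compressed version of finite-alphabet memoryless side information.

For two symmetric communities with growing degree $n^{o(1)}$ and fixed signal-to-noise ratio, compressed noisy labels are optimal at every positive rate, which gives the tradeoff explicitly. At every bounded degree ($a>b>0$), they are instead strictly suboptimal on an open dense set of rates below the conditional entropy rate of the labels. The results are information theoretic, and no efficient encoder or decoder is claimed.

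## I. Introduction

Community detection is the problem of inferring node labels from a graph whose edges depend on them, and the stochastic block model (SBM) is its standard model. Often the graph is accompanied by side information. Mossel and Xu [2] calculated the error of belief propagation when each node reports a noisy label. Saad and Nosratinia [1] extended the calculation to finite alphabets and used extrinsic information transfer (EXIT) charts to compare the quality and the quantity of side information.

The model of [1] makes two assumptions. The side information is independent of the graph given the labels, and it is memoryless, meaning that it is generated separately at each node. This paper keeps the first assumption, drops the second, and asks for the best side information of a given size.

Earlier works fix a memoryless channel and analyze it. Yu and Polyanskiy [3] proved that belief propagation is optimal for two symmetric communities with symmetric side information. Unequal communities and a single community are treated in [6], [7]. Our question is instead the Wyner–Ziv problem [8] with a graph at the decoder. The solution in [8] needs a memoryless observation, while the formula for general sources [9] optimizes over all channels acting on the whole label vector. For two symmetric communities, the zero-error endpoint follows from Slepian–Wolf binning [10] and the entropy formulas of [4], [5]. We know of no published characterization at positive error. The work [11] compresses the graph itself, which is a different problem.

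The contributions are as follows.

- **A lower bound for all side information.** For the models of Section II, any side information of rate $R$ is matched, up to $\epsilon$, by a memoryless channel that adds at most $R$ nats per node to the information in the graph (Theorem 1). The channel comes from a finite list that depends only on $\epsilon$ and the label frequencies. The bound is achievable (Theorem 2). Bounded degrees, unequal degrees and multiple fixed points of belief propagation are all allowed.
- **Growing degree.** In the binary symmetric regime of [1], noisy labels are the best channel, so erasures and larger alphabets gain nothing (Theorem 3).
- **Bounded degree.** For all constants $a>b>0$, a four-symbol channel strictly beats noisy labels on an open dense set of noise levels (Theorem 4).

The technical difficulty is that the converse of [8] splits the decoder's observation into independent letters. A graph cannot be split in this way, and at bounded degree it has no Gaussian equivalent. We regard the graph and the side information as two components joined by a random interleaver. We then cut the interleaver block by block and replace each block by its extrinsic channels. A two-sided monotonicity argument shows that these channels barely move during the process. This controls the error probability as well as the entropy.

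Several ideas are borrowed. Decoupling of this kind appears heuristically in [12], [13]. We use the EXIT area theorem [14], the revealing of random labels [15], adaptive interpolation [16], and an entropy inequality that is familiar for symmetric channels [17]. The monotonicity argument was suggested by the Hamilton–Jacobi view of block models [18] and by generalized characteristics [19].

## II. System Models

The labels are $x\in\mathcal X^n$, where $k=|\mathcal X|$ is fixed, and the observation $G$ takes finitely many values for each $n$. For a channel $W$ with finite output alphabet, $y^W$ denotes the result of passing each label through $W$, independently of everything else. Logarithms are natural, $h_2$ is the binary entropy, and $\imath(X|O)\triangleq-\log\mathbb P(X|O)$. We assume:

- **(A1)** Permutations act on the values of $G$ by relabeling nodes, and $(\pi x,\pi G)$ has the law of $(x,G)$ for every permutation $\pi$.
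- **(A2)** The type (empirical distribution) of $x$ converges in probability to a distribution $p$ of full support.
- **(A3)** For every finite-output $W$, including the trivial channel, $\mathbb E|\imath(x|G,y^W)-H(x|G,y^W)|=o(n)$.

Let $\mathrm{err}(O)$ be the least expected fraction of misclassified nodes among estimators based on $O$. Define

$$D_n^*(R)\triangleq\min\{\mathrm{err}(G,U):\ U \text{ is a function of } x \text{ with at most } e^{nR}\text{ values}\}.$$

Randomizing $U$ does not lower this minimum. For memoryless side information, define

$$D_n(W)\triangleq\mathrm{err}(G,y^W),\qquad R_n(W)\triangleq\tfrac1n I(x;y^W|G).$$

**Lemma 1.** *For discrete $X,O,\Xi$, the difference $\imath(X|O)-\imath(X|O,\Xi)$ has $L^1$ norm at most $2H(\Xi)$. If $\Xi$ has a prefix code of random length $\Lambda$ nats, the difference has $L^2$ norm at most $2\|\Lambda\|_2+3$.*

*Proof.* The difference equals $\imath(\Xi|O)-\imath(\Xi|X,O)$. Each term is nonnegative with mean at most $H(\Xi)$. By Kraft's inequality, each exceeds $\Lambda+s$ with probability at most $e^{-s}$. ∎

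Consequently, if two pairs $(X,O)$ and $(X',O')$ become equivalent once $\Xi$ is observed, their information densities differ by at most twice these bounds.

**Lemma 2.** *Consider an SBM whose labels are either i.i.d. from a full-support $p$, or placed uniformly with prescribed proportions tending to $p$. If all edge probabilities are at most $d_n/n$ with $d_n=o(\sqrt n/\log n)$, then (A1)–(A3) hold.*

*Proof.* Only (A3) needs an argument. First let the labels be i.i.d., put $f=\imath(x|G,y^W)$, and let $f_i$ be the same quantity with node $i$ deleted. Apply Lemma 1 with $\Xi$ listing the label, side information and neighbors of $i$. This gives $\|f-f_i\|_2=O((1+d_n)\log n)$.

Group the independent randomness by node, assigning each potential edge to its larger endpoint. Since $f_i$ does not depend on group $i$, the Efron–Stein inequality gives $\mathrm{var}(f)\le\sum_i\|f-f_i\|_2^2=o(n^2)$. This bound is uniform in the label law.

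A model with prescribed sizes can be coupled to the i.i.d. model with the same proportions so that they differ only at $O(\sqrt n)$ nodes on average and at their incident edges. The differences have entropy $o(n)$, and Lemma 1 applies again. ∎

In particular, both models of [1] are covered, as are their bounded-degree versions.

## III. Permutation-Invariant Models

**Theorem 1.** *For every $\epsilon>0$ there is a finite set $\mathcal W_\epsilon$ of finite-output channels, depending only on $\epsilon$ and $p$, with the following property. Under (A1)–(A3), for all large $n$ and all $R\ge0$, some $W\in\mathcal W_\epsilon$ satisfies*

$$R_n(W)\le R+\epsilon,\qquad D_n(W)\le D_n^*(R)+\epsilon.$$

The proof occupies Sections III-A and III-B. The matching construction is standard, and we include it for completeness.

**Theorem 2.** *Under (A3), for every finite-output $W$ and $\epsilon>0$,*

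$$D_n^*(R_n(W)+\epsilon)\le D_n(W)+o(1).$$

*Proof.* We use Poisson matching [20]. Let $K=\lfloor e^{n(R_n(W)+\epsilon)}\rfloor$. Draw independent unit exponentials $E_{y,j}$ for all output sequences $y$ and all $j\le K$. The encoder finds the pair $(Y,U)$ minimizing $E_{y,j}/\mathbb P(y|x)$ and sends $U$. Then $(x,G,Y)$ has the law of $(x,G,y^W)$.

The decoder finds $\hat Y$ minimizing $E_{y,U}/\mathbb P(y|G)$ and uses it in place of $y^W$. Given $(x,G,Y,U)$, the variable $E_{Y,U}$ has mean $\mathbb P(Y|x)/K$. Given also its value, every other $E_{y,U}$ stochastically dominates a unit exponential. A union bound gives

$$\mathbb P(\hat Y\ne Y\mid x,G,Y)\le\frac{\mathbb P(Y|x)}{K\,\mathbb P(Y|G)}=\frac{e^{\imath(x|G)-\imath(x|G,Y)}}{K}.$$

This tends to zero in probability by (A3). Finally, fix a realization of the exponentials that performs at least as well as the average. ∎

Together, the theorems give

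$$D_n^*(R+2\epsilon)-o(1)\le\min_{W\in\mathcal W_\epsilon:\ R_n(W)\le R+\epsilon}D_n(W)\le D_n^*(R)+\epsilon .$$

### A. EXIT Analysis

We identify a channel with the law of its posterior vector $m$ under the input law $p$. Channels then form the weakly compact set $\mathcal C$ of laws on the simplex with mean $p$. Write $g\preceq g'$ if $g$ is a degraded version of $g'$. This is the convex order, so it survives weak limits. Fix a countable dense set $\mathcal D\subset\mathcal C$ of finite-output channels that contains the trivial channel $\mathsf 0$ and the perfect channel $\mathsf 1$.

For a continuous function $f$ on the simplex, put $f(g)=\int f\,dg$. We use the entropy $H$ and the error $P_e(m)=1-\max_s m(s)$. Let $g*u$ denote two conditionally independent observations of one label. Then

$$f(g*u)=\iint z(m,m')\,f(m\odot m')\,g(dm)\,u(dm'),\tag{1}$$

where $z(m,m')=\sum_s m(s)m'(s)/p(s)$, and $m\odot m'$ is the distribution proportional to $m(s)m'(s)/p(s)$. Formula (1) is continuous and extends bilinearly to finite signed measures.

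**Lemma 3.** *(i) The function $\rho(g,g')\triangleq\sup_{C\in\mathcal C}|H(g*C)-H(g'*C)|$ is a metric inducing the weak topology on $\mathcal C$.*

*(ii) If $g\preceq g'$ and $u\preceq u'$, then $H((g'-g)*(u'-u))\ge0$.*

*Proof.* Writing $Y_g,Y_u$ for the channel outputs, we have

$$H(g*u)=H(g)+H(u)-H(p)+I(Y_g;Y_u).$$

So the expression in (ii) equals $I(Y_{g'};Y_{u'}|Y_g)-I(Y_{g'};Y_u|Y_g)$, which is nonnegative by data processing.

Since $\rho$ is continuous and $\mathcal C$ is compact, for (i) it suffices to show that $\rho$ separates points. If $\rho(g,g')=0$, then $H(g)=H(g')$, and hence $H(Y_C|Y_g)=H(Y_C|Y_{g'})$ for all $C$. Let $C$ have binary output, equal to one with probability $(1+t\phi(s))/2$ on input $s$. Expanding in $t$ shows that $m\cdot\phi$ has the same even moments under $g$ and $g'$, for every $\phi$. Thus $g$ and $g'$ agree on homogeneous polynomials of even degree. On the simplex every polynomial can be written in that form, so $g=g'$. ∎

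**Definition 1.** An *environment* is a finite-valued random triple $\omega=(x,x',Z)$ in which $x,x'\in\mathcal X^n$ have the same type, and this type tends to $p$ in probability. Fix an integer $L$ and put $\delta=1/L$. Assign each of the $2n$ coordinates independently and uniformly to one of $L$ blocks. A *configuration* $c$ gives each block one of the following statuses.

- **Status $(W,V)\in\mathcal D^2$.** The block's unprimed labels are observed through $W$ and its primed labels through $V$. We call $(\mathsf0,\mathsf0)$ *free* and $(\mathsf1,\mathsf1)$ *revealed*.
- **Linked.** We observe a uniformly random maximum matching between unprimed and primed coordinates of the block that have equal labels. We also observe the labels of the unmatched coordinates, whose expected number given $\omega$ is $O(\sqrt n)$.

The observation $O(c)$ consists of $Z$, the block assignment and these data. Put $S_n(c)=\frac1nH(x,x'|O(c))$.

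The *extrinsic state* $\sigma_n(c)=(g_n(c),u_n(c))$ is defined as follows. Leave a uniformly chosen unprimed coordinate out of all blocks, and let $g_n(c)$ be the law of its posterior. Define $u_n(c)$ likewise with a primed coordinate. Because the assignments are independent, these are also the laws seen at a coordinate of any unlinked block when its own channel output is ignored.

A sequence of environments is *regular* if, for every $c$, the limits $S(c)=\lim S_n(c)$ and $\sigma(c)=\lim\sigma_n(c)$ exist, and $\frac1n\imath(x,x'|O(c))\to S(c)$ in $L^1$.

Both $S$ and $\sigma$ depend only on the multiset of statuses. Changing a block from free to any status, or from any status to revealed, increases both components of $\sigma$ in the order $\preceq$. For $\sigma=(g,u)$ and $C=(C_1,C_2)$, write

$$\langle\sigma,C\rangle=H(g*C_1)+H(u*C_2),\qquad H(\sigma)=H(g)+H(u),$$

and put $\rho(\sigma,\sigma')=\sup_C|\langle\sigma,C\rangle-\langle\sigma',C\rangle|$. This distance dominates both componentwise distances.

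**Lemma 4.** *Let $c^-,c,c^+$ agree except in $t$ blocks, which are respectively free, of status $C$, and revealed. Then, for every $n$,*

$$\langle\sigma_n(c^+),C\rangle\le\frac{S_n(c)-S_n(c^+)}{t\delta}\le\langle\sigma_n(c^-),C\rangle.$$

*Proof.* The quantity $n(S_n(c)-S_n(c^+))$ is the entropy of the labels in these blocks given $O(c)$. For the upper bound, use subadditivity and, in each term, discard the other channel outputs of these blocks. For the lower bound, use the chain rule and condition each term on all the other labels of these blocks. ∎

The next lemma says that linking a block combines the two extrinsic channels.

**Lemma 5.** *There is a concave nondecreasing function $\vartheta$, depending only on $p$, with $\vartheta(\kappa)\ge\kappa$ and $\vartheta(0+)=0$, for which the following holds. In a regular sequence, let $c^-,c^{\rm link},c^{W,V},c^+$ agree except in one block, which is respectively free, linked, of status $(W,V)$, and revealed. Put $(g,u)=\sigma(c^-)$ and $\kappa=H(\sigma(c^-))-H(\sigma(c^+))$. Then*

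$$\left|\frac{S(c^{W,V})-S(c^{\rm link})}{\delta}-H(V*W)+H\big((g-V)*(u-W)\big)\right|\le2\vartheta(\kappa).\tag{2}$$

*Moreover, the optimal error per unprimed coordinate of this block, given $O(c^{\rm link})$, is within $\vartheta(\kappa)+o(1)$ of $P_e(g*u)$.*

*Proof.* Call a quantity *small* if it is bounded by $o(1)$ plus a bounded function of $\kappa$ that depends only on $p$ and vanishes as $\kappa\to0$. Finitely many such functions have a common majorant $\vartheta$ of the required form.

Put $O=O(c^-)$ and $N=\delta n$. Let $P$ be the posterior of the block's labels given $O$, let $m_i,m'_j$ be its marginals, and let $\bar P$ be their product. Define $\hat g=\frac1N\sum_i\delta_{m_i}$ and $\hat u=\frac1N\sum_j\delta_{m'_j}$, where $\delta_m$ is a point mass. The means of these random measures are $g_n(c^-)$ and $u_n(c^-)$. Lemma 4 gives

$$\mathbb E\,D(P\|\bar P)\le\kappa N+o(n).\tag{3}$$

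*Step 1: channel outputs.* Let $Y$ be the block's outputs under status $(W,V)$. For each value $o$ of $O$,

$$N\langle(\hat g,\hat u),(W,V)\rangle-H(\text{block labels}\mid Y,O=o)=D(P\|\bar P)-D(P_Y\|\bar P_Y).\tag{4}$$

The right side lies in $[0,D(P\|\bar P)]$. Taking expectations gives

$$\big|\delta^{-1}(S(c^{W,V})-S(c^+))-H(g*W)-H(u*V)\big|\le\kappa.\tag{5}$$

The entropy in (4) is the conditional mean of $\imath(x,x'|O(c^{W,V}))-\imath(x,x'|O(c^+))$. By regularity, it is within $o(n)$ of a constant in $L^1$. Taking $V=\mathsf1$, we obtain

$$\mathbb E|H(\hat g*W)-H(g*W)|\le2\kappa+o(1),\qquad W\in\mathcal D.$$

Let $(\hat g_\infty,\hat u_\infty)$ be any subsequential limit in law of $(\hat g,\hat u)$. It lies in $\mathcal C^2$, because $\frac1N\sum_i m_i$ and $\frac1N\sum_jm_j'$ are conditional means of normalized label counts, which tend to $p$ in $L^1$. For any finite $\eta$-net $\mathcal N_\eta\subset\mathcal D$,

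$$\mathbb E\rho(\hat g_\infty,g)\le2\eta+2\kappa|\mathcal N_\eta|.$$

Now use the uniform continuity of (1) and the identity $\mathbb Ef(g*\hat u_\infty)=f(g*u)$. It follows that

$$\mathbb Ef(\hat g*\hat u)-f(g*u)\ \text{ is small for } f\in\{H,P_e\}.\tag{6}$$

*Step 2: the posterior after linking.* Let $F$ list the unmatched coordinates and their labels, so $H(F)=o(n)$. Condition on $(O,F)$. Let $N'$ be the number of matched pairs and $P^*$ the posterior of the matched coordinates. Restrict $\bar P$ to these coordinates. Then (3) also holds for $P^*$.

Let $P^\pi$ be the posterior once the matching $\pi$ is observed. Put

$$\bar P^\pi=\bigotimes_i\big(m_i\odot m'_{\pi(i)}\big),\qquad z_\pi=\prod_iz(m_i,m'_{\pi(i)}).$$

If $N_s$ pairs have label $s$, then given the labels, $\pi$ is uniform over $\prod_sN_s!$ bijections. Let $t=(N_s/N')_s$, and let $\mathrm{Mult}(t)\le1$ be the probability of type $t$ in $N'$ draws from $p$. Bayes' rule gives

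$$\frac{P^\pi}{\bar P^\pi}=\frac{P^*}{\bar P}\cdot\mathrm{Mult}(t)\cdot\frac{z_\pi}{N'!\;\mathbb P(\pi|O,F)}.$$

By Jensen's inequality,

$$\mathbb ED(P^\pi\|\bar P^\pi)\le\mathbb ED(P^*\|\bar P)+\mathbb E\log\sum_\pi\frac{z_\pi}{N'!}.$$

Let $\bar P_1,\bar P_2$ be the laws of the unprimed and primed types under $\bar P$, and let $\bar m$ be the average of the matched $m_i$. Then

$$\sum_\pi\frac{z_\pi}{N'!}=\sum_t\frac{\bar P_1(t)\bar P_2(t)}{\mathrm{Mult}(t)}\overset{(a)}\le(n+1)^k\max_t\bar P_1(t)e^{N'D(t\|p)}\overset{(b)}\le(n+1)^k\Big(\max_s\frac{\bar m(s)}{p(s)}\Big)^{N'},$$

where

- (a) uses $\mathrm{Mult}(t)\ge(n+1)^{-k}e^{-N'D(t\|p)}$;
- (b) uses $\bar P_1(t)e^{N'D(t\|p)}\le\prod_i\sum_sm_i(s)t(s)/p(s)$ and the inequality of arithmetic and geometric means.

Since $\bar m\to p$ in probability, we conclude that $\mathbb ED(P^\pi\|\bar P^\pi)\le\kappa N+o(n)$.

This divergence is the sum of two nonnegative parts: the divergence of $P^\pi$ from the product of its marginals, and the divergences of those marginals from the $m_i\odot m'_{\pi(i)}$. By Pinsker's inequality, the block's conditional entropy and its optimal error count, each divided by $N$, differ by small amounts from

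$$A_f\triangleq\mathbb E\,\frac1N\sum_if(m_i\odot m'_{\pi(i)}),$$

with $f=H$ and $f=P_e$ respectively.

*Step 3: averaging over the matching.* Given the labels, $\pi(i)$ is uniform among the matched primed coordinates with label $x_i$. Since $N_s/N\to p(s)$ in probability,

$$A_f=\mathbb E\,\frac1{N^2}\sum_{i,j}\frac{\mathbf 1\{x_i=x_j'\}}{p(x_i)}f(m_i\odot m'_j)+o(1),$$

where $i,j$ run over matched coordinates. Divergence from a product measure is superadditive over disjoint pairs. Averaging over perfect matchings gives

$$\sum_{i,j}D(P^*_{ij}\|m_i\otimes m'_j)\le N'D(P^*\|\bar P).$$

Thus, by Pinsker's inequality, replacing $\mathbf 1\{x_i=x_j'\}/p(x_i)$ by $z(m_i,m'_j)$ costs $O(\sqrt\kappa)+o(1)$. The resulting expression is $\mathbb Ef(\hat g*\hat u)+o(1)$.

By (6), $A_f-f(g*u)$ is small. This proves the claim about the error, and it shows that $\delta^{-1}(S(c^{\rm link})-S(c^+))-H(g*u)$ is small. Combining this with (5) and expanding bilinearly gives (2). ∎

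We now remove all the links. Errors in the state could accumulate over the many cuts. The next lemma prevents this by trapping the state between two nearly monotone quantities.

**Lemma 6.** *In a regular sequence, let $c_0(0)$ have $J$ linked blocks and a reserve of $5T$ free blocks. Let $c_0(r)$ be obtained by revealing $r$ reserve blocks. Put $\sigma_0=(g_0,u_0)=\sigma(c_0(0))$, and suppose $\rho(\sigma(c_0(5T)),\sigma_0)\le\beta$. For $\eta>0$, put*

$$\tau=T/L,\qquad\beta'=\beta+\frac{4\eta+4\vartheta(2\log k/T)}{\tau}.$$

*There are statuses $(W_j,V_j)\in\mathcal N_\eta^2$, $1\le j\le J$, with the following properties. Let $c_j(r)$ be $c_0(r)$ with these statuses on its first $j$ linked blocks, and let $b_j(r)$ be $c_j(r)$ with block $j$ made free. Then:*

1. *$\rho(\sigma(c_j(r)),\sigma_0)\le\beta'$ for $r=2T-1,\,2T,\,2T+1$;*
2. *$\rho(\sigma(b_j(r)),\sigma_0)\le\beta'$ for $r=2T,\,2T+1$, and $\rho((V_j,W_j),\sigma_0)\le2\beta'$;*
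3. *$|S(c_J(2T))-S(c_0(2T))-J\delta H(g_0*u_0)|\le2\vartheta(2\beta')+3\beta'$.*

*Proof.* The configuration $b_j(2T)$ depends only on earlier choices. Put $(V_j^*,W_j^*)=\sigma(b_j(2T))$, and choose net points $V_j,W_j$ within $\eta$ of these two channels.

Fix $C\in\mathcal D^2$. An extra argument $C$ will mean that $T$ further reserve blocks have status $C$. For $I^-=\{0,\dots,T-1\}$ and $I^+=\{2T+1,\dots,3T\}$, define

$$\Psi_j^\pm=\frac1T\sum_{r\in I^\pm}\frac{S(c_j(r,C))-S(c_j(r+T))}{\tau}.$$

Lemma 4 and monotonicity give

$$\Psi_j^+\le\langle\sigma(c_j(r)),C\rangle\le\Psi_j^-\qquad\text{for }|r-2T|\le1,\tag{7}$$

$$\Psi_0^-\le\langle\sigma_0,C\rangle,\qquad\Psi_0^+\ge\langle\sigma_0,C\rangle-\beta.\tag{8}$$

Let $(g',u')=\sigma(b_j(r,C))$ and $(g'',u'')=\sigma(b_j(r+T))$, so that $g'\preceq g''$ and $u'\preceq u''$. Apply (2) to both configurations. Apart from the errors in (2), step $j$ changes the summand with index $r$ by $\delta/\tau$ times

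$$H\big((g''-g')*(u''-W_j)\big)+H\big((g'-V_j)*(u''-u')\big).\tag{9}$$

Replacing $(V_j,W_j)$ by $(V_j^*,W_j^*)$ changes (9) by at most $4\eta$. After this replacement, Lemma 3(ii) determines its sign.

- If $r\in I^+$, both states dominate $(V_j^*,W_j^*)$, so (9) is nonnegative.
- If $r\in I^-$, both states are dominated by $(V_j^*,W_j^*)$, so (9) is nonpositive.

It remains to bound the errors in (2). Revealing block $j$ gives the same multiset of statuses as revealing one more reserve block. Hence, for each of the two applications of (2), the values of $\kappa$ telescope in $r$ and sum to at most $2\log k$. By concavity, the two errors together average at most $4\vartheta(2\log k/T)$.

Summing over at most $L$ steps gives

$$\Psi_j^+\ge\Psi_0^+-(\beta'-\beta),\qquad\Psi_j^-\le\Psi_0^-+(\beta'-\beta).$$

With (7), (8) and the density of $\mathcal D$, this proves item 1. Item 2 follows from

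$$\sigma(c_j(r-1))\preceq\sigma(b_j(r))\preceq\sigma(c_j(r))$$

and $4\eta\le\beta'$. For item 3, sum (2) over $j$ with $c^-=b_j(2T)$. There $\kappa\le2\beta'$, the bilinear remainder is at most $2\eta$ in absolute value, and $|H(V_j*W_j)-H(g_0*u_0)|\le2(\beta'+\eta)$. ∎

Arbitrary side information need not give a regular sequence. The following lemma lets us restore regularity by conditioning.

**Lemma 7.** *For any sequence of environments and any fixed configuration $c$, the variable $\imath=\imath(x,x'|O(c))$ satisfies $\mathbb E\big|\imath-\mathbb E[\imath|\omega]\big|=o(n)$.*

*Proof.* Let $\mathsf t$ be the table counting each label on each side of each block. Given $(\omega,\mathsf t)$, the blocks and matchings are the image of a fixed template under uniform label-preserving permutations of the two sides.

Generate these permutations as products of independent transpositions (the Fisher–Yates shuffle), and generate the channel outputs from independent noise variables. Resampling one of these $O(n)$ variables changes the observation at $O(1)$ coordinates. Lemma 1 and the Efron–Stein inequality give $\mathbb E\,\mathrm{var}(\imath|\omega,\mathsf t)=O(n\log^2n)$.

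Two tables drawn independently given $\omega$ are at expected $\ell^1$ distance $O(\sqrt n)$. Choose templates for them that differ at a proportional number of coordinates, and use common permutations and noise. By Lemma 1, the two values of $\mathbb E[\imath|\omega,\mathsf t]$ differ by $O(\sqrt n\log n)$ in mean. ∎

### B. Proof of Theorem 1

Let $\beta>0$ be small. We write $o_\beta$ for a quantity bounded by $o(1)$ plus a function of $(\beta,p)$ that vanishes as $\beta\to0$.

By compactness and monotonicity, there is a $K$ such that every increasing chain of $K+1$ states has two consecutive terms within distance $\beta$. Put $L=5KT\lceil\beta^{-2}\rceil$, so that $\tau=T/L$ does not depend on $T$. Choose $\eta$ small and $T$ large so that $\beta'\le2\beta$.

Let $\mathcal W$ be the finite set of channels of the following form. With probability $\beta$ the channel discloses the label, which we call *pinning* it. Independently, it outputs a uniform index $\ell\le L$ together with the output of a channel $W_\ell\in\mathcal N_\eta\cup\{\mathsf0,\mathsf1\}$.

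Take any infinite sequence of sizes $n$, rates $R$ (which may depend on $n$) and optimal encoders. It suffices to find a subsequence and a $W\in\mathcal W$ with

$$R_n(W)\le R+o_\beta,\qquad D_n(W)\le D_n^*(R)+o_\beta.$$

The theorem then follows by contradiction, with $\mathcal W_\epsilon=\mathcal W$ for $\beta$ small enough.

*Step 1: interleaving.* Let $x'$ be a uniformly random rearrangement of $x$, and let $U$ be the encoder's output on $x'$. Pin each label of $x$ with probability $\beta$, and put $Z=(G,\text{pins},U)$. Let the configuration $e$ have $5KT$ free blocks and all other blocks linked. Let $\Xi$ list the labels in the free blocks.

From $(O(e),\Xi)$, complete the matchings uniformly at random to a label-preserving bijection $\pi$, so that $x'=\pi x$. The construction of $(x',\pi)$ is invariant under relabeling the primed coordinates. Hence $\pi$ is uniform given $x$, $G$ and the unprimed blocks. By (A1), $(x',\pi G,U)$ has the law of the original problem. Therefore $\mathrm{err}(O^\circ,\Xi)\le D_n^*(R)$, where $O^\circ$ is $O(e)$ without the pins.

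The pins can replace $\Xi$. For independent uniform indices $i_1,i_2,\dots$, known to the estimator,

$$\sum_{0\le j<\beta n/2}I(x_{i_{j+1}};\Xi\mid O^\circ,x_{i_1},\dots,x_{i_j})\le H(\Xi|O^\circ)\le2\beta^2n\log k.$$

So some term is at most $4\beta\log k$. With probability $1-o(1)$, the pins are numerous enough to simulate the labels conditioned on in that term. Pinsker's inequality gives

$$\mathrm{err}(O(e))\le D_n^*(R)+o_\beta.\tag{10}$$

*Step 2: conditioning.* Enumerate the configurations, and let $f_l(\omega)=\frac1n\mathbb E[\imath(x,x'|O(c))\mid\omega]$ for the $l$th one. Each $f_l$ is nonnegative with mean at most $2\log k$. For an integer $q$, partition the values of $\omega$ into cells according to $(\lfloor qf_l\rfloor)_{l\le q}$.

Discard the cells in which some $\lfloor qf_l\rfloor$ exceeds $q^3$. Then discard those of probability less than $q^{-1}(q^3+1)^{-q}$. The total discarded probability is $O(1/q)$. Hence, on some remaining cell $E$, the estimator in (10) has conditional expected error at most $D_n^*(R)+o_\beta+O(1/q)$.

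Let $q\to\infty$ sufficiently slowly with $n$. Then any prescribed countable family of quantities that tend to zero in $L^1(\mathbb P)$ also does so under $\mathbb P_E=\mathbb P(\cdot|E)$. We include the errors in (A2), in (A3) for the countably many channels used below, in Lemma 7, in the fraction of pins, and in (13) below.

By Lemma 1 with $\Xi=\mathbf 1_E$, recomputing an information density under $\mathbb P_E$ changes it by $o(n)$ in $L^1(\mathbb P_E)$. Conditioning on $E$ leaves the law of the blocks, matchings and noise given $\omega$ unchanged. Thus, along a subsequence, the conditioned environments are regular and satisfy (10). From now on, $S$, $\sigma$ and $H_E$ refer to $\mathbb P_E$.

*Step 3: the linked system.* Reveal the free blocks of $e$ in $K$ groups of $5T$. By the choice of $K$, at some stage the next group can serve as the reserve in Lemma 6. We apply that lemma and use its notation.

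The linked blocks are exchangeable and form a fraction $J\delta\ge1-\beta^2$ of all blocks. So (10), together with Lemma 5 for $c^-=b_1(2T)$, gives

$$P_e(g_0*u_0)\le D_n^*(R)+o_\beta.\tag{11}$$

Let $\Xi'$ consist of $U$, the pins, and the positions, blocks and labels of all coordinates not matched in $e$. Then $H_E(\Xi')\le n(R+o_\beta)$. The observation $O(c_0(2T))$ is a function of $\Xi'$, $G$, $\pi$ and the unprimed blocks. Under $\mathbb P$, the last two are jointly independent of $(x,G)$. By (A3) and Step 2,

$$H_E(x\mid G,\pi,\text{unprimed blocks})=H(x|G)+o(n).$$

It follows that

$$S(c_0(2T))\ge\tfrac1nH(x|G)-R-o_\beta.\tag{12}$$

*Step 4: the rate.* The configuration $c=c_J(2T)$ has no links. Hence $O(c)=(G,y^W,O')$, where $W\in\mathcal W$, and $O'$ consists of $U$ and the primed blocks and outputs. Let $(W_\ell,V_\ell)$ be the status of block $\ell$. By subadditivity, (A3) and Lemma 6,

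$$S(c)\le\tfrac1nH_E(x|G,y^W)+\tfrac1L\sum_\ell H(u(c)*V_\ell)+o(1)=\tfrac1nH(x|G,y^W)+H(g_0*u_0)+o_\beta.$$

On the other hand, item 3 of Lemma 6 and (12) give

$$S(c)\ge\tfrac1nH(x|G)-R+H(g_0*u_0)-o_\beta.$$

Comparing the two bounds gives $R_n(W)\le R+o_\beta$.

*Step 5: the error.* We must return from $\mathbb P_E$ to $\mathbb P$. Let $\tilde S_n$ and $\tilde g_n$ denote the normalized entropy of $x$ and the extrinsic law under $\mathbb P$, using only $G$, the pins and the unprimed observations. Lemma 4 applies to this one-sided system as well.

Under $\mathbb P$, the two sides of a configuration without links are independent given the type of $x$, whose entropy is $O(\log n)$. By Lemma 1,

$$\imath(x,x'|O)=\imath(x\mid\text{unprimed data})+\imath(x'|O')+o(n)\quad\text{in }L^1.\tag{13}$$

The first term on the right concentrates by (A3). So for two configurations without links and with the same primed channels, the difference of $S$ equals the difference of $\tilde S_n$ up to $o(1)$.

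Fix $C\in\mathcal D$. Compare $c_J(r+1)$ with the configuration obtained from $c_J(r)$ by giving one free reserve block the status $(C,\mathsf1)$. Applying Lemma 4 in both systems, for $r=2T-1$ and $r=2T$, gives

$$H\big(g(c_J(2T+1))*C\big)-o(1)\le H\big(\tilde g_n(c)*C\big)\le H\big(g(c_J(2T-1))*C\big)+o(1).$$

Every limit point of $\tilde g_n(c)$ is therefore within $\beta'$ of $g_0$. Finally,

$$D_n(W)=\frac1L\sum_\ell P_e(\tilde g_n(c)*W_\ell)=P_e(g_0*u_0)+o_\beta,$$

and (11) completes the proof. ∎

## IV. Binary Symmetric Stochastic Block Model

Now let the labels be i.i.d. uniform on $\{\pm1\}$, with edge probability $a/n$ within communities and $b/n$ across them. Put $d=(a+b)/2$ and $\theta=(a-b)/(a+b)$. We consider two regimes.

- **Growing degree**, as in [1]: $b\to\infty$, $d=n^{o(1)}$, and $(a-b)/\sqrt b=\mu>0$ is fixed. Put $\lambda=\mu^2/4$.
- **Bounded degree**: $a>b>0$ are constants.

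Let $B_\alpha$ be the noisy-label channel with crossover probability $\alpha$, and put $\gamma=\frac12\log\frac{1-\alpha}\alpha$. Let $\mathsf N_\nu$ be the Gaussian channel with signal-to-noise ratio $\nu$. Define

$$h_W(\nu)=1-\mathrm{mmse}(\mathsf N_\nu*W),\qquad\Phi(W)=\max_{0\le\nu\le\lambda}\Big\{H(\mathsf N_\nu*W)-\frac{(\lambda-\nu)^2}{4\lambda}\Big\}.$$

The next lemma collects facts that are essentially known [1]–[5].

**Lemma 8.** *Let $W$ have finite output.*

*(i) At growing degree, $\frac1nH(x|G,y^W)\to\Phi(W)$. If $W$ is nontrivial, then $\nu=\lambda h_W(\nu)$ has a unique solution $\bar\nu(W)$. This solution is the unique maximizer in $\Phi(W)$, and $D_n(W)\to P_e(\mathsf N_{\bar\nu(W)}*W)$.*

*(ii) At bounded degree, if $W$ is symmetric, then $\frac1nH(x|G,y^W)$ converges. If $W$ is also nontrivial, then $D_n(W)$ converges to the limiting error of belief propagation on the Poisson tree.*

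*Proof.* Let $g_n^W$ be the channel from $x_1$ to $(G,y^W_{-1})$. The depth-$t$ neighborhood of node 1 couples with the Poisson tree [2]. Ignoring everything outside it degrades $g_n^W$, and revealing all labels at distance at least $t$ upgrades it.

In the second case, the posterior of the inner labels is the tree posterior times a factor coming from non-edges. This factor is constant up to $1+o(1)$, because the neighborhood has $n^{o(1)}$ nodes and the other labels sum to $O(\sqrt n)$ in probability. Thus $g_n^W$ lies asymptotically between the tree channels with unobserved and with revealed leaves.

At bounded degree we use [3, Theorem 1]. For nontrivial symmetric side information, it states that density evolution converges to one fixed point from every symmetric initial channel. So the two tree bounds meet as $t\to\infty$.

At growing degree, $\theta\to0$ and $d\theta^2\to\lambda$. Given root label $\pm1$, the posterior means $m$ of the children form a Poisson process whose intensity is $d(1\pm\theta m)$ times their law. That law has mean zero. Half the extrinsic log likelihood ratio is $\sum\operatorname{artanh}(\theta m)$. It is asymptotically Gaussian, with mean $\pm\lambda\mathbb Em^2$ and variance $\lambda\mathbb Em^2$. Hence both tree bounds follow the recursion $\nu_{t+1}=\lambda h_W(\nu_t)$, started from $0$ and from $\lambda$.

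By [21], $h_W'(\nu)$ is the mean squared posterior variance. For $\nu>0$, comparison with the linear estimator gives $\mathrm{mmse}<1/(1+\nu)$, so

$$\nu h_W'(\nu)\le\nu\cdot\mathrm{mmse}<h_W(\nu).$$

Thus $h_W(\nu)/\nu$ is strictly decreasing. For nontrivial $W$ we have $h_W(0)>0$, so the fixed point is unique and $g_n^W\to\mathsf N_{\bar\nu(W)}$.

For the entropies, let $W_s$ be $W$ together with disclosure of the label with probability $s$. Differentiating in $s$ gives the area identity

$$\tfrac1nH(x|G,y^W)=\int_0^1H(g_n^{W_s}*W)\,ds,$$

and the right side converges in both regimes. By the I-MMSE relation [21], the expression maximized in $\Phi(W)$ has derivative $\frac12(h_W(\nu)-\nu/\lambda)$. So its maximizer is $\bar\nu(W)$ when $W$ is nontrivial. The envelope theorem gives $\frac d{ds}\Phi(W_s)=-H(\mathsf N_{\bar\nu(W_s)}*W)$. Since $\Phi(W_1)=0$, the limit in (i) is $\Phi(W)$. ∎

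### A. Growing Degree

**Lemma 9.** *Fix $\nu>0$ and a channel $W$. There is a unique $\alpha\in[0,\frac12]$ with $H(\mathsf N_\nu*B_\alpha)=H(\mathsf N_\nu*W)$. For this $\alpha$,*

$$f(\mathsf N_\nu*B_\alpha)\le f(\mathsf N_\nu*W),\qquad f\in\{P_e,\mathrm{mmse}\}.$$

*Proof.* Write $f_\nu(\alpha)=f(\mathsf N_\nu*B_\alpha)$, and define $H_\nu$ similarly. The function $H_\nu$ is continuous and strictly increasing on $[0,\frac12]$. By sign symmetry, $f(\mathsf N_\nu*W)=\mathbb Ef_\nu(A)$, where $A$ is the smaller posterior probability under $W$. The same holds for $H$. By Jensen's inequality, it suffices to show that $f_\nu$ is a convex function of $H_\nu$.

For $\nu=0$ this holds because entropy is a concave increasing function of $P_e$. It is also a concave increasing function of $\mathrm{mmse}=1-m^2$, as the series $H=\log2-\sum_{j\ge1}\frac{m^{2j}}{2j(2j-1)}$ shows.

For $\nu>0$, $f_\nu$ is an average of $f_0$ over the magnitude $t$ of half the posterior log likelihood ratio. The density of $t$ is proportional to

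$$\cosh(t)\,e^{-t^2/(2\nu)}\cosh(\gamma t/\nu),\qquad t>0.$$

The kernel $\cosh(\gamma t/\nu)$ is a power series in $\gamma t$ with nonnegative coefficients, so it is totally positive. Integration against such a kernel cannot increase the number of sign changes. If it preserves that number, it also preserves the order of the signs [22, Ch. 5].

For any constants $c,c'$, convexity at $\nu=0$ shows that $f_0-cH_0-c'$ is negative only on an interval. Hence $f_\nu-cH_\nu-c'$ cannot have the sign pattern $(-,+,-)$. This is the required convexity. ∎

**Theorem 3.** *At growing degree, put $R_0=\Phi(B_{1/2})$. For $0\le\alpha<\frac12$, with $\bar\nu=\bar\nu(B_\alpha)$ and $Q$ the Gaussian tail function, define*

$$R(\alpha)=R_0-\Phi(B_\alpha),\qquad D(\alpha)=(1-\alpha)\,Q\Big(\frac{\bar\nu+\gamma}{\sqrt{\bar\nu}}\Big)+\alpha\,Q\Big(\frac{\bar\nu-\gamma}{\sqrt{\bar\nu}}\Big),$$

*where $D(0)=0$. Then $R(\cdot)$ is a decreasing bijection onto $(0,R_0]$, and*

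$$\lim_{n\to\infty}D_n^*(R(\alpha))=D(\alpha).$$

*Proof.* The function $\Phi(B_\alpha)$ is continuous and strictly increasing, with $\Phi(B_0)=0$. By Lemma 8, $R_n(B_\alpha)\to R(\alpha)$ and $D_n(B_\alpha)\to D(\alpha)$. So $D$ is nondecreasing. It is continuous because $\bar\nu$ is a unique maximizer. Applying Theorem 2 to $B_{\alpha'}$ and letting $\alpha'\downarrow\alpha$ gives the upper bound.

For the lower bound, pass to a subsequence attaining the lower limit, on which Theorem 1 supplies a single channel $W$. Then $\Phi(W)\ge\Phi(B_\alpha)-\epsilon$. If $W$ is trivial, then $D_n(W)=\frac12\ge D(\alpha)$ by sign symmetry.

Otherwise put $\nu=\bar\nu(W)$, and let $\alpha'<\frac12$ be given by Lemma 9. Evaluating the maximum in $\Phi(B_{\alpha'})$ at $\nu$ gives

$$\Phi(B_{\alpha'})\ge\Phi(W)\ge\Phi(B_\alpha)-\epsilon.$$

Lemma 9 also gives $\lambda h_{B_{\alpha'}}(\nu)\ge\nu$, so $\bar\nu(B_{\alpha'})\ge\nu$. Therefore

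$$D(\alpha')\le P_e(\mathsf N_\nu*B_{\alpha'})\le P_e(\mathsf N_\nu*W)\le\liminf_n D_n^*(R(\alpha))+\epsilon.$$

As $\epsilon\to0$ we have $\liminf\alpha'\ge\alpha$, and the lower bound follows. ∎

Theorem 3 has the following consequences for the questions raised in [1].

- **The error formula is already the best possible.** The noisy-label formula of [1], [2] traces the optimal error over all side information produced without the graph. What can be improved is its cost, which falls from $\log2-h_2(\alpha)$ to $R(\alpha)$ nats per node.
- **Quality should not be bought with quantity.** After optimal compression, giving better labels to fewer nodes never improves on giving equally noisy labels to all nodes.
- **Weak recovery is possible at finite $\mu$.** The optimal error vanishes exactly when $R\ge R_0$, the Slepian–Wolf rate. In contrast, a fixed memoryless channel needs a full bit per node, since $P_e(\mathsf N_{\bar\nu}*W)>0$ unless $W$ is perfect.
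- **The saving can be large.** Since $h_{\mathsf0}(\nu)\ge\nu/(1+\nu)$, the maximizer in $R_0$ is at least $\lambda-1$. The Bhattacharyya bound $H(\mathsf N_\nu)\le e^{-\nu/2}\log2$ then shows that $R_0$ is at most $e^{1/2-\mu^2/8}$ bits. For the example $\mu=6$ of [1], this is less than $0.019$ bit per node.

### B. Bounded Degree

**Theorem 4.** *Fix constants $a>b>0$. For $0\le\alpha<\frac12$, let $R(\alpha)=\lim R_n(B_\alpha)$ and $D(\alpha)=\lim D_n(B_\alpha)$. Then $R(\cdot)$ is a decreasing homeomorphism onto $(0,\lim\frac1nH(x|G)]$. For every $\alpha$ in an open dense subset of $(0,\frac12)$, some four-symbol channel $W$ satisfies*

$$\lim R_n(W)<R(\alpha),\qquad\lim D_n(W)<D(\alpha).$$

*For these $\alpha$, $\limsup_nD_n^*(R(\alpha))<D(\alpha)$.*

*Proof.* The limits exist by Lemma 8.

*Step 1: rates.* If $y$ is a coordinatewise degradation of memoryless side information $y'$, the chain rule gives

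$$\sum_iI(x_i;y_i'\mid G,x_{-i},y_i)\le I(x;y'\mid G,y)\le\sum_iI(x_i;y_i'\mid y_i).\tag{14}$$

A node is isolated with probability tending to $e^{-d}$, and its label is then asymptotically uniform given $(G,x_{-i})$. Hence, for $\alpha'<\alpha\le\frac12$ and with $R(\frac12)=0$,

$$e^{-d}\big(h_2(\alpha)-h_2(\alpha')\big)\le R(\alpha')-R(\alpha)\le h_2(\alpha)-h_2(\alpha').\tag{15}$$

This proves the first claim.

*Step 2: $D$ is locally Lipschitz.* Let $\mathsf T_r$ precede a channel by a binary symmetric channel of correlation $r$. The stringy tree lemma ([23]; see [3, Theorem 8]) states that, for symmetric channels,

$$\mathsf T_r(g_1*\cdots*g_j)\preceq\mathsf T_rg_1*\cdots*\mathsf T_rg_j.$$

Take $r=(1-2\alpha)/(1-2\alpha+2s)$, so that $\mathsf T_rB_{\alpha-s}=B_\alpha$. The operator $\mathsf T_r$ commutes with the edge channel. By induction on depth, the tree channel for $\alpha$ dominates $\mathsf T_r$ applied to the tree channel for $\alpha-s$. Thus $1-2D(\alpha)\ge r(1-2D(\alpha-s))$, which gives

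$$D(\alpha-s)\ge D(\alpha)-\frac{s}{1-2\alpha}.\tag{16}$$

*Step 3: ties are dense.* Call $\alpha$ a *tie* if some finite rooted tree, with some assignment of noisy labels, has a uniform root posterior. Put $F(z)=\operatorname{artanh}(\theta\tanh z)$, $f_1=F(\gamma)$ and $f_2=F(\gamma+F(\gamma))$.

Give the root the noisy label $+$. Attach $j_1$ leaves with noisy label $+$, and $j_2$ two-node paths with noisy labels $(-,-)$. Half the root's log likelihood ratio is then

$$\gamma+j_1f_1-j_2f_2.\tag{17}$$

The ratio $f_2/f_1$ is analytic in $\gamma>0$. It tends to $1+\theta$ at zero and to $1$ at infinity, so it is not constant on any interval. Given an interval, choose $j_1/j_2$ strictly between two values that the ratio takes there. After multiplying $j_1$ and $j_2$ by a large common integer, (17) changes sign in that interval. Hence ties are dense.

*Step 4: breaking a tie.* Fix a tie $\alpha$. Let $W_\xi$ choose between $B_{\alpha-\xi}$ and $B_{\alpha+\xi}$ by a fair coin, and output both the coin and the noisy label. Forgetting the coin gives $B_\alpha$. By (14),

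$$\lim R_n(W_\xi)\le R(\alpha)+h_2(\alpha)-\tfrac12h_2(\alpha-\xi)-\tfrac12h_2(\alpha+\xi)=R(\alpha)+O(\xi^2).$$

With a limiting probability $c>0$, the connected component of a node and its noisy labels form the tied tree. The node's posterior is then asymptotically uniform, by the non-edge estimate in Lemma 8. Its coin alone lowers its error by $\xi/(4\alpha(1-\alpha))\ge\xi$. Additional information cannot increase the conditional optimal error at other nodes. Therefore

$$\lim D_n(W_\xi)\le D(\alpha)-c\,\xi.$$

Now take $\xi=c'\sqrt s$ with $c'>0$ small. For all small $s>0$, (15) gives $\lim R_n(W_\xi)<R(\alpha-s)$, and (16) gives $\lim D_n(W_\xi)<D(\alpha-s)$. So the conclusion holds on an open interval immediately to the left of every tie. The union of these intervals is open and dense. The last claim follows from Theorem 2. ∎

## V. Conclusion

This paper bounds the value of all rate-limited side information produced without seeing the graph. Under (A1)–(A3), and in particular for sparse block models with linear-size communities, compressed finite-alphabet memoryless side information is optimal up to arbitrarily small losses in rate and error. For two symmetric communities, noisy labels are the optimal channel in the growing-degree regime of [1]. At every bounded degree with $a>b>0$, they are strictly suboptimal on an open dense set of rates below the conditional entropy rate. We have not identified the optimal channel at bounded degree or in the one-community model, and we have not addressed efficient encoding and decoding.
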